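# Group-Level Location Promotion from Sporadic Check-ins and Low-Order Overlaps: Tight Approximation Ratios

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A location promoter chooses $K$ of $m$ user groups, each reached through a venue, so as to maximize influence. The groups are known only through sporadic check-ins or through aggregated overlap statistics. We determine the approximation ratio that each kind of data supports.

Suppose that each visit is recorded independently with known probability $s$, that an advertisement convinces a visitor with known probability $p\ge 2s$, and that the cascade model is known. Suppose also that the optimum is at least $\Lambda$, and at least $\Lambda$ times the largest influence of one user, where the known bound $\Lambda$ exceeds a fixed polynomial in $K$, $\ln m$ and $p/s$. Put $\kappa=(s/p)\ln\Lambda$.

i) The best ratio is $1-e^{-\Theta(\kappa)}$. A polynomial-time algorithm attains it up to a factor $1-1/e$.

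ii) When repeated exposure at one venue is limited, as in maximum coverage, the best ratio is $\Theta(\min\{1,\sqrt\kappa\})$, attained in polynomial time. Yet the optimal value cannot be estimated to a ratio better than $O(\kappa)$.

The lower bounds in i) and ii) assume that $s/p$ is below an absolute constant and that $m\ge Kp/s$. Those in ii) also assume $K\ge(\ln\Lambda)/s$.

iii) Given instead the exact influence of every set of at most $t$ groups, the best ratio is $1-e^{-\Theta(t^2/K)}$, for $t\le K/512$ and $m\ge K^2$.

## 1 INTRODUCTION

The GLP framework [1] promotes a new location by advertising to $K$ groups of users at venues they frequent. It rests on two hopes: that pooling users makes up for sparse check-ins, and that a small table of group-level statistics is enough to select good groups. Its approximation guarantee takes the learned groups as correct and combines their influences by a product formula. This leaves two questions about the true influence.

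**(1) How much is lost because most visits are never recorded?** Pooling estimates the traffic at each venue well. However, the value of a campaign depends on whether different visits belong to the same people, and sparse records hide this.

**(2) How much is lost by keeping only group-level statistics?** The influence of $K$ groups depends on overlaps of every order up to $K$. A group-level graph stores only the lowest orders.

**A Motivating Example.** Suppose there are no social ties, every visitor is convinced, and $K=1/s$. There are $K$ shops in a mall, all visited by the same $4a$ people, and $K$ local shops, each with $a$ visitors of its own. Each further mall shop adds at least $4as/e$ recorded users in expectation, while a local shop adds $as$. For large $a$, maximizing recorded reach selects the mall and obtains at most a $4s$ fraction of the optimum.

Better estimation improves this order by only a logarithmic factor. We show that a different selection rule does much better: select about $K/\sqrt s$ venues greedily, and then keep $K$ of them at random.

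Our contributions are as follows. Items 1 and 2 assume a known cascade model, known rates $s\le p/2$, and the large-audience condition of Definition 3.3. Their lower bounds assume $s/p\le10^{-5}$ and $m\ge Kp/s$.

1. **Arbitrary instances.** The best ratio is $1-e^{-\Theta(\kappa)}$, where $\kappa=(s/p)\ln\Lambda$ (Theorems 5.1 and 6.3). The algorithm uses an estimator of the unseen audience whose expectation is exactly submodular.

2. **A square-root law.** With limited repetition, the best ratio is $\Theta(\min\{1,\sqrt\kappa\})$, although estimation is limited to $O(\kappa)$ (Theorems 5.3 and 6.4). These lower bounds also need $K\ge(\ln\Lambda)/s$. The ratio $\Omega(\sqrt{s/p})$ holds under a much weaker audience condition and needs no special estimator.

3. **Group-level statistics.** Overlaps of order at most $t$ support the ratio $1-e^{-\Theta(t^2/K)}$, for $t\le K/512$ and $m\ge K^2$ (Theorems 5.4 and 6.5). Pairwise overlaps therefore give only $O(1/K)$, and a constant ratio needs order $\Theta(\sqrt K)$.

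Section 2 reviews earlier work and Section 3 defines the model. Section 4 builds the estimator, Section 5 gives the algorithms, and Section 6 proves the lower bounds. Section 7 concludes.

## 2 RELATED WORK

**(1) Influence maximization with limited data.** Influence maximization was formulated in [2] and studied for groups in [1, 3]. We use the reverse reachable sets of [4]. Earlier work bounds the number of simulations [5] or network queries [6] that an algorithm needs. Sampling users while keeping their complete records preserves maximum coverage [7]. In our model, every user's record is incomplete.

**(2) Estimating the unseen.** Estimators of support size and of unseen species gain a logarithmic factor over the empirical count, and this is optimal [8, 9, 10]. The factor $\ln\Lambda$ in $\kappa$ is the same phenomenon. Lemmas 6.1 and 6.2 follow the moment-matching method of that literature.

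Those results estimate one quantity. Optimization needs more, since a function that is merely close to a submodular one can be hard to maximize [11]. Coverage functions can also be learnable from samples without being optimizable from them [12]. The square-root law is a separation in the opposite direction.

**(3) Approximate inclusion–exclusion.** The accuracy with which $t$-wise intersections determine a union of $K$ sets is governed by $t^2/K$ [13, 14, 15]. The exhaustive-search part of Theorem 5.4 follows from those works. We add a concave polynomial, which permits greedy selection, and a lower bound for selection. The latter must also match the overlaps between the optimal groups and all other groups. For general monotone submodular functions, access to sets of size at most $t$ gives no ratio better than $t/K$ [16].

## 3 PROBLEM FORMULATION

There are $n$ users and $m\ge\max\{K,3\}$ venues. User $u$ makes $V_{uv}\in\mathbb Z_{\ge0}$ visits to venue $v$ in each period, and the visitors of $v$ form its group. When $v$ is selected, each visit to it convinces the visitor independently with probability $p$.

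Influence then spreads in a known live-edge model. For example, each social tie is live with a given probability, and each user is willing to move to the promoted location with a given probability. A user is influenced if a live path of willing users leads to her from a convinced user.

The *reverse reachable (RR) set* of a user is the random, possibly empty, set of users who would influence her if convinced. Let $\omega_R$ be the expected number of users whose RR set is $R$, so that $\sum_R\omega_R=n$. We can sample from $\omega/n$ in polynomial time.

**Definition 3.1.** Put $g_\theta(j)=1-(1-\theta)^j$ and $j_R(S)=\sum_{u\in R,\,v\in S}V_{uv}$. For a set $S$ of venues, let
$$\sigma_\theta(S)=\sum_R\omega_R\,g_\theta(j_R(S)).$$
The *influence* of $S$ is $\sigma(S)=\sigma_p(S)$. We write $O$ for a best set of $K$ venues and $\mathrm{OPT}=\sigma(O)$.

Conditioning on which visits would convince shows that $\sigma$ is a coverage function:
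$$\sigma(S)=\sum_{Y\subseteq[m]}\pi_Y\mathbf 1[Y\cap S\ne\emptyset],\qquad \pi_Y\ge0. \tag{1}$$
For $0<\theta\le p$ we use the elementary bounds
$$(1-1/e)\min\{1,\theta j\}\le g_\theta(j)\le\min\{1,\theta j\},\qquad (\theta/p)\,g_p\le g_\theta\le g_p. \tag{2}$$

**Definition 3.2.** In the *check-in model*, the algorithm knows $\omega,p,s$ and sees independent counts $X_{uv}\sim\mathrm{Bin}(V_{uv},s)$. We assume $r=s/p\le1/2$. In the *order-$t$ model*, it sees only the values $\sigma(T)$ for $|T|\le t$.

An algorithm has *ratio* $\alpha$ on a class of instances if its output $S$, of size at most $K$, satisfies $\mathbb E\,\sigma(S)\ge\alpha\,\mathrm{OPT}$ on every instance of the class. The expectation includes the check-ins.

**Definition 3.3.** Let $M=\max\{1,\max_u\sum_{R\ni u}\omega_R\}$. Let $\Lambda$ be a number, known to the algorithm, with
$$\Lambda\ge\max\{\Lambda_0,\ (K\ln m/r)^{10}\}, \tag{3}$$
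where $\Lambda_0$ is a sufficiently large absolute constant. An instance is *$\Lambda$-large* if $\mathrm{OPT}\ge\Lambda M$. We put $\kappa=r\ln\Lambda$.

**Definition 3.4.** An instance has *repetition at most $\rho$*, where $\rho\ge1$, if the sets $R$ with $\max_v j_R(\{v\})>\rho/p$ have total weight at most $\sqrt r\,\mathrm{OPT}/200$.

An instance *without ties* has $\omega_{\{u\}}=1$ for every user $u$, and so $M=1$. Maximum coverage is the case without ties in which $p=1$ and $V_{uv}\in\{0,1\}$. It has repetition at most $1$.

Throughout, $c$ and $C$ are positive absolute constants. We have not optimized any constant.

## 4 ESTIMATING GROUP INFLUENCE FROM CHECK-INS

Treating the check-ins as complete estimates the curve $g_s$. Section 4.1 approximates $g_\theta$, for a larger $\theta$, by a concave curve that has a bounded unbiased estimator. Section 4.2 bounds the sampling error.

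### 4.1 A Concave Curve with an Unbiased Estimator

For a real sequence $h$, define
$$\|h\|^2=\sum_{i\ge0}(i+1)h(i)^2,\qquad G_h(j)=\sum_{i\ge0}\min\{j,i+1\}\,h(i)^2 .$$
If $\|h\|<\infty$, then $G_h$ is nondecreasing, concave, zero at $0$ and at most $\|h\|^2$. Its second forward difference is $\Delta^2G_h(j)=-h(j)^2$. We therefore keep concavity by approximating $h$.

**Lemma 4.1.** Let $0<s<\theta\le1$ and $s\le1/2$, and let $d\ge1$ be an integer. There is an explicit sequence $h_d(j)=(1-s)^{j/2}q(j)$, with $q$ a polynomial of degree less than $d$, such that $G=G_{h_d}$ has the following properties.

(a) $|G(j)-g_\theta(j)|\le20e^{-ds/(4\theta)}g_\theta(j)$ for all $j\ge0$.

(b) $G(j)=\mathbb E\,\varphi(\mathrm{Bin}(j,s))$ for all $j\ge0$, for an explicit $\varphi$ with $\varphi(0)=0$ and $|\varphi|\le100^d$.

(c) If $\theta=1$, then $h_d(0)=\|h_d\|^2=1-(1+ds)(1-s)^d$.

*Proof.* Put
$$a=\sqrt{1-s},\qquad b=\sqrt{1-\theta},\qquad \beta=\frac{a-b}{1-ab},\qquad \tau=1-\beta^2=\frac{s\theta}{(1-ab)^2}.$$
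Since $1-ab\le1-b^2=\theta$, we have $\tau\ge s/\theta$. The sequence $h(i)=\theta b^i$ satisfies $G_h=g_\theta$.

To any sequence $h$, associate $\hat h(z)=\sum_ih(i)z^{i+1}$. Then $\|h\|^2=\frac1\pi\int_{|z|<1}|\hat h'|^2$. This area integral is unchanged by the substitution $w=(a-z)/(1-az)$, which is an involution of the unit disc. Hence the functions $a^k-w^k$, for $k\ge1$, are orthogonal and have squared norms $k$. They all vanish at $z=0$.

Substituting $z=(a-w)/(1-aw)$ and using $\hat h(0)=0$ gives
$$\hat h=\frac{\theta z}{1-bz}=\frac{\theta}{1-ab}\cdot\frac{a-w}{1-\beta w}=\tau\sum_{k\ge1}\beta^{k-1}(a^k-w^k).$$
Define $\hat h_d$ as the sum of the first $d$ terms, and let $h_*=h-h_d$. Then
$$\delta^2:=\|h_*\|^2=\tau^2\sum_{k>d}k\beta^{2(k-1)}=(1+d\tau)(1-\tau)^d. \tag{4}$$

*Part (a).* Let $E(w)=\tau\sum_{k>d}\beta^{k-1}w^k$, so that $\hat h_*=E(a)-E(w)$. The sum $\sum_ih_*(i)^2$ is the mean of $|\hat h_*|^2$ on the unit circle. Since $\hat h_*$ has mean zero, replacing $E(a)$ by $E(1)$ can only increase this quantity.

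On the circle, $|dz|=s|1-aw|^{-2}|dw|$ and $|1-aw|^2\ge a|1-w|^2$. The coefficient of $w^i$ in $(E(1)-E(w))/(1-w)$ is $(1+\beta)\beta^{\max\{i,d\}}$. Parseval's identity gives
$$\sum_ih_*(i)^2\le\frac sa\cdot4\beta^{2d}\Big(d+\frac1\tau\Big)=\frac{4s\delta^2}{a\tau}\le6\theta\delta^2 .$$
Together with (2) and (4), this yields
$$G_{h_*}(j)\le\delta^2\min\{1,6\theta j\}\le10\delta^2g_\theta(j).$$

For fixed $j$, the map $h\mapsto\sqrt{G_h(j)}$ is a seminorm. Since $\delta\le1$,
$$|G-g_\theta|\le(2\sqrt{10}\,\delta+10\delta^2)g_\theta\le17\delta g_\theta.$$
Finally, $(1+x)e^{-x}\le1.22e^{-x/2}$ for $x\ge0$, so $\delta\le1.11e^{-ds/(4\theta)}$. This proves (a).

*Part (b).* Write $w=a-u$, where $u=sz/(1-az)$. Then $\hat h_d=\sum_{i=0}^{d-1}c_iu^{i+1}$ with $\sum_i|c_i|\le2^{d+1}$. Extracting coefficients gives
$$h_d(j)=s\,a^j\sum_{i=0}^{d-1}c_i\binom ji(s/a)^i,$$
which has the stated form.

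We have $\binom ji\binom j{i'}=\sum_kn_{ii'k}\binom jk$. Here $n_{ii'k}\le3^k$ counts the ways to write a $k$-set as the union of an $i$-set and an $i'$-set. It vanishes unless $\max\{i,i'\}\le k\le i+i'$. Consequently
$$h_d(j)^2=s^2\,\mathbb E\,\psi(\mathrm{Bin}(j,s)),\qquad \psi(k)=\sum_{i,i'}c_ic_{i'}\,n_{ii'k}\,s^{i+i'-k}a^{2k-i-i'}.$$
Both exponents are nonnegative in every nonzero term. Thus $|\psi(k)|\le4^{d+1}3^k$, and $\psi(k)=0$ for $k>2d-2$.

Set $\varphi(x)=\sum_k\min\{x,k+1\}\psi(k)$. Then $|\varphi|\le\frac43d\,36^d\le100^d$ and $\Delta^2\varphi=-\psi$. The second difference of $j\mapsto\mathbb E\,\varphi(\mathrm{Bin}(j,s))$ is therefore
$$s^2\,\mathbb E\,\Delta^2\varphi(\mathrm{Bin}(j,s))=-h_d(j)^2.$$
So its difference from $G$ is affine, bounded and zero at $0$. The two functions are equal.

*Part (c).* Here $\tau=s$ and $h=(1,0,0,\dots)$. Since $h_d$ is an orthogonal projection of $h$, we get $h_d(0)=\langle h_d,h\rangle=\|h_d\|^2=1-\delta^2$. ∎

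### 4.2 Accuracy of the Estimate

Draw $R_1,\dots,R_n$ independently from $\omega/n$, and put $X_R(S)=\sum_{u\in R,\,v\in S}X_{uv}$. For a score $\varphi$ with curve $G(j)=\mathbb E\,\varphi(\mathrm{Bin}(j,s))$, define
$$\tilde f(S)=\sum_{i=1}^n\varphi(X_{R_i}(S)),\qquad f(S)=\mathbb E\tilde f(S)=\sum_R\omega_RG(j_R(S)).$$
If $G$ is nondecreasing and concave, then $f$ is monotone and submodular.

Different RR sets share check-ins, so the terms of $\tilde f$ are dependent. We bound this dependence in the manner of tail bounds for read-$k$ families [17], using Finner's inequality [18]. Its statement is as follows. Suppose each $F_R\ge0$ depends only on the coordinates in $R$ of a vector with independent coordinates. Suppose also that $\lambda_R\ge0$ and $\sum_{R\ni u}\lambda_R\le1$ for every $u$. Then $\mathbb E\prod_RF_R^{\lambda_R}\le\prod_R(\mathbb EF_R)^{\lambda_R}$.

**Lemma 4.2.** Let $Z_R\in[-B,B]$ depend only on the check-ins of the users in $R$, with $Z_\emptyset=0$. Put $z_1=\sum_R\omega_R\mathbb EZ_R$ and $z_2=\sum_R\omega_R\mathbb EZ_R^2$. For $0<\zeta\le1/(2B)$ and $y>0$, with probability at least $1-2e^{-y}$,
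$$\Big|\sum_iZ_{R_i}-z_1\Big|\le4\zeta z_2+My/\zeta.$$

*Proof.* We use $e^x\le1+x+x^2$ for $|x|\le1$. Let $U_R=\zeta Z_R+\zeta^2Z_R^2$. Since $M\ge1$,
$$\mathbb E\big[e^{\zeta\sum_iZ_{R_i}/M}\,\big|\,X\big]\le\exp\Big(\sum_R\omega_R\big(e^{\zeta Z_R/M}-1\big)\Big)\le\prod_R\big(e^{U_R}\big)^{\omega_R/M}.$$
Also $|U_R|\le\frac32|\zeta Z_R|\le1$, so $\mathbb Ee^{U_R}\le\exp(\zeta\mathbb EZ_R+4\zeta^2\mathbb EZ_R^2)$. Finner's inequality bounds the unconditional expectation by $\exp((\zeta z_1+4\zeta^2z_2)/M)$. Apply Markov's inequality, and repeat with $-Z_R$. ∎

For $\Lambda$-large instances we use the *extrapolating score*, namely the $\varphi$ of Lemma 4.1 with
$$d=\lfloor(\ln\Lambda)/50\rfloor,\qquad\theta=\min\{p,\ sd/40\}.$$
Put $\gamma=\theta/p$, $\eta=20e^{-ds/(4\theta)}$ and $\varepsilon=\Lambda^{-1/4}$. By (3), we have $\theta>s$ and
$$\gamma\ge r,\quad \gamma\ge\min\{1,\kappa/4000\},\quad \eta\le10^{-3},\quad |\varphi|\le\Lambda^{0.1},\quad K\varepsilon\le r\Lambda^{-0.15}. \tag{5}$$

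**Lemma 4.3.** Consider a $\Lambda$-large instance, the extrapolating score, and a positive integer $L\le2r^{-1/2}$. With probability at least $1-1/\Lambda$, every $S$ with $|S|\le LK$ satisfies $|\tilde f(S)-f(S)|\le\varepsilon\,\mathrm{OPT}$.

*Proof.* Take $Z_R=\varphi(X_R(S))$. Since $\varphi(0)=0$ and $\sigma$ is subadditive,
$$z_2\le\Lambda^{0.2}\sigma_s(S)\le\Lambda^{0.2}L\,\mathrm{OPT}\le2\Lambda^{0.25}\,\mathrm{OPT}.$$
Apply Lemma 4.2 with $\zeta=\Lambda^{-0.6}$ and $y=LK\ln m+\ln(2\Lambda)\le3\Lambda^{0.1}$. The error is at most $(8\Lambda^{-0.35}+3\Lambda^{-0.3})\mathrm{OPT}\le\varepsilon\,\mathrm{OPT}$. Take a union bound over the at most $m^{LK}$ nonempty sets. ∎

## 5 SELECTING THE TOP K GROUPS

Both results for check-ins use the following algorithm, which takes polynomially many arithmetic operations.

> **Algorithm 1: Select$(\varphi,L)$**
>
> **Input:** check-ins $X$, budget $K$, score $\varphi$, integer $L\ge1$.
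>
> 1. Draw $n$ RR sets and form $\tilde f$.
> 2. Start with $S'=\emptyset$. Repeat $\min\{m,LK\}$ times: add the venue $v\notin S'$ that maximizes $\tilde f(S'\cup\{v\})$.
> 3. Return a uniformly random $K$-subset of $S'$.

### 5.1 Arbitrary Instances

**Theorem 5.1.** On $\Lambda$-large instances, Algorithm 1 with the extrapolating score and $L=1$ has ratio $(1-1/e)(1-e^{-c\kappa})$. Maximizing $\tilde f$ over all $K$-sets has ratio $1-e^{-c\kappa}$.

*Proof.* Let $\alpha_0=1-1/e$ for the greedy algorithm and $\alpha_0=1$ for exhaustive search. On the event of Lemma 4.3, each greedy step gains in $f$ at least the best available gain minus $2\varepsilon\,\mathrm{OPT}$. The standard greedy analysis [19] gives
$$f(S)\ge\alpha_0f(O)-2K\varepsilon\,\mathrm{OPT},$$
and this also holds for exhaustive search.

By Lemma 4.1(a) and (2), we have $(1-\eta)\gamma\sigma\le f\le(1+\eta)\sigma$. Hence
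$$\mathbb E\,\sigma(S)\ge\alpha_0\big[\gamma(1-2\eta)-4K\varepsilon-1/\Lambda\big]\mathrm{OPT}.$$

If $\theta<p$, then (3) and (5) show that the bracket is at least $\gamma/2\ge\kappa/8000$.

If $\theta=p$, then $rd\ge40$, and the bracket is at least
$$1-45e^{-rd/4}\ge1-e^{-rd/8}\ge1-e^{-\kappa/800}.$$
In both cases it is at least $1-e^{-c\kappa}$. ∎

### 5.2 The Square-Root Law

A long greedy list handles the optimal venues in two ways. Those on the list survive the final sampling with probability at least $1/L$. Those off the list were beaten by $LK$ other venues, so their remaining audience is small compared with that of the list. The next lemma balances these two effects. We write $f(O\mid S')=f(O\cup S')-f(S')$.

**Lemma 5.2.** Let $s\le\theta\le p$, $\gamma=\theta/p$ and $L=\lceil\gamma^{-1/2}\rceil$. Let $G$ be nondecreasing and concave, with $|G-g_\theta|\le10^{-3}g_\theta$. Suppose the instance has repetition at most $\rho$, that $K\le|S'|\le LK$, and that
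$$f(O\mid S')\le3f(S')/L+\gamma\,\mathrm{OPT}/16. \tag{6}$$
Then the expected influence $\Phi$ of a uniformly random $K$-subset of $S'$ is at least $\min\{\sqrt\gamma,1/\rho\}\,\mathrm{OPT}/800$.

*Proof.* We prove three inequalities.

(1) Each set $Y$ in Eqn. (1) that meets $S'$ also meets the random subset with probability at least $1/L$. Therefore $\sigma(S')\le L\Phi$.

(2) Fix a set $R$ with $\max_vj_R(\{v\})\le\rho/p$. Put $j=j_R(S')$, $a_v=g_p(j_R(\{v\}))$ and $\lambda=\min\{1,L/\rho\}$. By Eqn. (2), $a_v\ge(1-1/e)\,p\,j_R(\{v\})/\rho$. Since $L^2\le4/\gamma$,
$$\frac1L\sum_{v\in S'}a_v\ge\frac{\lambda\theta j}7.$$
By Maclaurin's inequality, the mean of $\prod_{v\in S}(1-a_v)$ over the $K$-subsets $S$ of $S'$ is at most
$$\Big(1-\frac1{|S'|}\sum_{v\in S'}a_v\Big)^K\le e^{-\lambda\theta j/7}.$$
So $R$ contributes at least $\omega_R\lambda g_\theta(j)/8$ to $\Phi$. Allowing for the exceptional sets of Definition 3.4,
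$$\sigma_\theta(S')\le8\Phi/\lambda+\sqrt r\,\mathrm{OPT}/200.$$

(3) Call $R$ *light* if $\theta j_R(S')\le1/10$. The other sets have $g_\theta(j_R(S'))\ge1/11$, so their total weight is at most $11\sigma_\theta(S')$.

For a light set, let $j=j_R(S')$ and $i_0=\lceil1/\theta\rceil\le2/\theta$. Then
$$G(j+i_0)-G(j)\ge0.999(1-1/e)-0.1001\ge1/2.$$
By concavity and monotonicity, for every $i\ge0$,
$$G(j+i)-G(j)\ge\tfrac14\min\{1,\theta i\}\ge\tfrac\gamma4\,g_p(i).$$
Take $i=j_R(O\setminus S')$ and sum over $R$. Using (6) and $1/(\gamma L)\le L$,
$$\sigma(O\setminus S')\le11\sigma_\theta(S')+\frac4\gamma f(O\mid S')\le24L\,\sigma_\theta(S')+\frac{\mathrm{OPT}}4.$$

Finally, $\mathrm{OPT}\le\sigma(S')+\sigma(O\setminus S')$ and $L\le2r^{-1/2}$. The three inequalities give
$$\mathrm{OPT}\le193L\Phi/\lambda+\mathrm{OPT}/2.$$
Since $\lambda/L\ge\frac12\min\{\sqrt\gamma,1/\rho\}$, the lemma follows. ∎

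**Theorem 5.3.** Consider instances with repetition at most $\rho$.

(a) If $\mathrm{OPT}\ge4000\,r^{-3/2}MK\ln m$, then Algorithm 1 with $\varphi(x)=\mathbf 1[x>0]$ and $L=\lceil r^{-1/2}\rceil$ has ratio $c\min\{\sqrt r,1/\rho\}$.

(b) If the instance is $\Lambda$-large, then Algorithm 1 with the extrapolating score and $L=\lceil\gamma^{-1/2}\rceil$ has ratio $c\min\{\sqrt\kappa,1/\rho\}$.

*Proof.* By Lemma 5.2, it suffices to prove (6) with probability at least $1/2$. It is trivial when $S'=[m]$, so assume $|S'|=LK$.

(a) Here $\theta=s$, $G=g_s$ and $\gamma=r$. The function $\tilde f$ is itself a coverage function. Thus every remaining marginal gain is at most the average greedy gain, and $\tilde f(O\mid S')\le\tilde f(S')/L$.

For every set $S$ of size $LK$, apply Lemma 4.2 to the two families
$$Z_R=\mathbf 1[X_R(S)>0]\qquad\text{and}\qquad Z_R=\mathbf 1[X_R(S)=0<X_R(S\cup O)],$$
with $\zeta=1/8$ and $y=3LK\ln m$. For both families $z_2=z_1$. With probability at least $1-4m^{-2LK}\ge1/2$, all the errors are at most $z_1/2+E$, where
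$$E=24MLK\ln m\le r\,\mathrm{OPT}/64.$$
On this event,
$$f(O\mid S')\le2\tilde f(S')/L+2E\le3f(S')/L+4E,$$
which gives (6).

(b) Work on the event of Lemma 4.3. By submodularity of $f$, each $v\notin S'$ has $f(\{v\}\mid S')$ at most the gain of any greedy step plus $2\varepsilon\,\mathrm{OPT}$. Averaging over the steps and summing over $O\setminus S'$ gives
$$f(O\mid S')\le f(S')/L+2K\varepsilon\,\mathrm{OPT}.$$
Now (5) gives both (6) and $\sqrt\gamma\ge c\min\{1,\sqrt\kappa\}$. ∎

### 5.3 Selection from Low-Order Overlaps

**Theorem 5.4.** In the order-$t$ model with $1\le t\le K$, a greedy algorithm has ratio $(1-1/e)(1-e^{-ct^2/K})$ and uses $m(2K)^{O(t)}$ operations. Exhaustive search has ratio $1-e^{-ct^2/K}$.

*Proof.* For $t\le2$, the best single group has ratio $1/K$, which suffices. Otherwise put
$$N=\min\{K,t^2\},\qquad d=\lfloor t/3\rfloor,\qquad s=1-(1-1/N)^d,$$
where $s$ is now only an auxiliary parameter. Then $d/(2N)\le s\le1/3$, and so $ds\ge t^2/(50N)$.

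Apply Lemma 4.1 with $\theta=1$. Since $t^2/N\ge1$,
$$\delta^2=(1+ds)(1-s)^d\le e^{-ct^2/N}.$$
Define
$$k(i)=q(i)^2(1-i/N)^d,\qquad Q(j)=\sum_{i=0}^N\min\{j,i+1\}\,k(i).$$
For $0\le i\le N$ we have $0\le k(i)\le h_d(i)^2$, with $k(0)=h_d(0)^2$. Hence $Q$ is nondecreasing and concave, and Lemma 4.1(c) gives
$$(1-\delta^2)^2\le Q(j)\le1-\delta^2\qquad(j\ge1).$$
The function $F(S)=(1-\delta^2)^{-1}\sum_Y\pi_YQ(|Y\cap S|)$ is therefore monotone and submodular, and $(1-\delta^2)\sigma\le F\le\sigma$.

On $\{0,\dots,N\}$ we have $\Delta^2Q=-k$, so $Q$ agrees there with a polynomial of degree at most $3d\le t$. Write it as $\sum_{i=1}^tb_i\binom ji$. For $|S|\le N$, the value $F(S)$ is then a known linear combination of the overlaps $\sum_{Y\supseteq T}\pi_Y$, over $T\subseteq S$ with $1\le|T|\le t$. Inclusion–exclusion computes each overlap from the given values of $\sigma$.

Select $N$ groups by maximizing $F$, greedily or exhaustively. The best $N$ groups have influence at least $(N/K)\mathrm{OPT}$. Apart from the greedy factor $1-1/e$, the ratio is thus at least
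$$\min\{1,t^2/K\}\big(1-e^{-c\max\{1,\,t^2/K\}}\big)\ge1-e^{-c't^2/K},$$
where $c'=1-e^{-c}$. ∎

## 6 MATCHING LOWER BOUNDS

The bounds in this section hold for randomized algorithms with unlimited running time, and on instances without ties. Each construction gives some groups private users and hides them by adjusting the numbers of shared users.

### 6.1 Hiding Private Users

**Lemma 6.1.** Let $D$ be an integer and let $x>0$. Put $y=1+4x$ and $\Gamma=e^{-3y}/x$, and suppose $y\le D/2$. There are a signed measure $\nu$ of total variation $1$ and a rational number $\mu\ge e^{-3y}/D^2$ such that
$$\int P\,d\nu=\mu P'(0)\qquad\text{for all polynomials $P$ of degree at most $D$.} \tag{7}$$
The measure has rational weights on finitely many rational points of $[(y/D)^2,1]$. Its positive and negative parts $\nu^\pm$ each have mass $1/2$. Moreover,
$$e^{-y^2/x}\le\Gamma,\qquad \Gamma/(1+\Gamma)\ge e^{-33x}. \tag{8}$$

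*Proof.* Let $\xi_*=(y/D)^2$ and $T(\xi)=T_D\big(\frac{1+\xi_*-2\xi}{1-\xi_*}\big)$, where $T_D$ is the Chebyshev polynomial. Let $\xi_0,\dots,\xi_D$ be the points of $[\xi_*,1]$ at which $T$ alternates between $1$ and $-1$. With the Lagrange basis $\ell_i$ for these points, $P'(0)=\sum_i\ell_i'(0)P(\xi_i)$.

All roots of $\ell_i$ are positive, so $\ell_i'(0)$ and $\ell_i(0)$ have opposite signs. These signs alternate with $i$. Therefore
$$\sum_i|\ell_i'(0)|=|T'(0)|=\frac{D\sinh(Du)}{\sqrt{\xi_*}}\le\frac{D^2e^{3y}}2,\qquad u=\ln\frac{1+\sqrt{\xi_*}}{1-\sqrt{\xi_*}}\le3\sqrt{\xi_*}.$$
Move the points slightly, to rationals in the same interval, so that the sum at most doubles. Set $\mu=1/\sum_i|\ell_i'(0)|$ and $\nu(\xi_i)=\mu\ell_i'(0)$. This gives (7), and $P=1$ gives the masses of $\nu^\pm$.

For (8), use $y^2/x\ge4y$ and $e^y\ge x$, and note that $1+1/\Gamma=1+xe^{3+12x}\le e^{33x}$. ∎

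### 6.2 Sporadic Check-ins

Assume (3), $r\le10^{-5}$ and $m\ge K/r$. Set
$$D=\lceil6\ln\Lambda\rceil,\qquad k=\lfloor D/(20s)\rfloor,\qquad x=D^2/(pk).$$
Then $20rD\le x\le40rD$. Hence $120\kappa\le x\le280\kappa$, and Lemma 6.1 applies. It gives $pk\mu\ge\Gamma$.

Put $Z=1+k\mu$. A *block* has $k$ slots and its own $n_0=\lceil Z\Lambda^3\rceil$ users. Write $A=n_0/Z\ge\Lambda^3$. A user of *type* $\xi$ visits each slot independently with probability $\xi$. Users are drawn independently, as follows.

- In an *ordinary* block, a user has type $\xi$ with probability $\nu^+(\xi)/Z$.
- In a *rich* block, she has type $\xi$ with probability $\nu^-(\xi)/Z$. For each slot, with probability $\mu/Z$ she is instead *private* and visits only that slot.

All remaining users visit nothing. Below, slots are assigned to venues, and any unused venues are left empty.

**Lemma 6.2.** The check-ins of an ordinary block and of a rich block are within total variation distance $2\Lambda^{-3}$.

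*Proof.* Fix an event concerning the set of recorded slots of one user. Taking a complement if necessary, assume that it excludes the empty set.

Its probability for type $\xi$ is a polynomial $P(\xi)$, namely the multilinear extension of its indicator evaluated at $(s\xi,\dots,s\xi)$. The sum of its probabilities over the $k$ kinds of private user is $P'(0)$. The two blocks thus differ on this event by $(\int P\,d\nu-\mu P'(0))/Z$.

By (7), only the terms of $P$ of degree $i>D$ contribute. The coefficient of such a term has absolute value at most
$$\binom ki(2s)^i\le(2esk/i)^i\le e^{-i}.$$
So the distance for one user is at most $e^{-D}/Z$. Sum this over the $n_0\le2Z\Lambda^3$ users. ∎

Now make $J\le K$ out of $JL$ blocks rich, uniformly at random. Whichever blocks are rich, the check-ins are within distance $\Lambda^{-2}$ of those of $JL$ ordinary blocks. Therefore every algorithm satisfies
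$$\mathbb E\,\#\{\text{selected venues in rich blocks}\}\le K(1/L+\Lambda^{-2}). \tag{9}$$

**Theorem 6.3.** Assume (3), $r\le10^{-5}$ and $m\ge K/r$. No algorithm has ratio greater than $1-e^{-C\kappa}$ on $\Lambda$-large instances.

*Proof.* Make each block a single venue, whose slots are possible visits to it. Take $J=K$ and $L=\lceil1+1/x\rceil\le1/r$. Influence is additive over these venues.

An ordinary venue has mean influence at most $A/2$. By (8), a rich venue has mean influence
$$\bar\sigma\ge A\big(\tfrac12-\tfrac12e^{-y^2/x}+pk\mu\big)\ge\tfrac A2(1+\Gamma).$$

The influence of each venue is a sum of independent $[0,1]$ variables. By Chebyshev's inequality, with probability at least $1-2\Lambda^{-0.9}$, all $KL\le\Lambda^{0.1}$ venues are within $\bar\sigma/\Lambda$ of their means. On this event $\mathrm{OPT}\ge(1-1/\Lambda)K\bar\sigma\ge\Lambda$, so the instance is $\Lambda$-large.

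By (9), any achievable ratio $\alpha$ satisfies
$$\alpha(1-\Lambda^{-1})(1-2\Lambda^{-0.9})\le\frac1{1+\Gamma}+\frac\Gamma{1+\Gamma}\Big(\frac1L+\Lambda^{-2}\Big)+\Lambda^{-1}.$$
Since $1-1/L\ge e^{-x}$, inequality (8) gives $\alpha\le1-e^{-34x}+5\Lambda^{-0.9}$.

Finally, $x\ge\Lambda^{-0.1}$ and $34x\le0.1\ln\Lambda$, so $e^{-34x}-e^{-35x}\ge\Lambda^{-0.2}/2$. Thus $\alpha\le1-e^{-35x}$, and $x\le280\kappa$. ∎

**Theorem 6.4.** Assume in addition that $K\ge(\ln\Lambda)/s$. Consider $\Lambda$-large instances without ties and with $V_{uv}\in\{0,1\}$, which have repetition at most $1$.

(a) No algorithm has ratio greater than $C\sqrt\kappa$.

(b) No estimator returns a number in $[C\kappa\,\mathrm{OPT},\ \mathrm{OPT}]$ with probability at least $2/3$ on every such instance.

*Proof.* Both claims are trivial for $x>1$, so let $x\le1$. Then $pk\mu\ge e^{-15}/x$ and $A\mu\ge\Lambda^2$. Make every slot a separate venue, and note that $k\le K$.

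(a) Take $J=\lfloor K/k\rfloor$ and $L=\lceil x^{-1/2}\rceil\le1/r$. This uses at most $KL\le m$ venues. By Chebyshev's inequality, with probability at least $1-1/\Lambda$, both of the following hold:

- every block has at most $A$ users with a type;
- every venue of a rich block has between $A\mu/2$ and $2A\mu$ private users.

On this event, $\mathrm{OPT}\ge JkpA\mu/2\ge\Lambda$ and
$$\sigma(S)\le JLA+2pA\mu\cdot\#\{\text{venues of $S$ in rich blocks}\}.$$
Using (9) and $K\le2Jk$, any achievable ratio is at most
$$\frac{4L}{pk\mu}+16\Big(\frac1L+\Lambda^{-2}\Big)=O(\sqrt x)=O(\sqrt\kappa).$$

(b) Use a single block. If it is ordinary, its mean influence lies between $A/4$ and $A/2$, so $\Lambda\le\mathrm{OPT}\le A$ with probability at least $1-1/\Lambda$. If it is rich, then $\mathrm{OPT}\ge e^{-15}A/(2x)$ with probability at least $1-1/\Lambda$.

For large $C$, comparing the estimate with $A$ would distinguish the two cases with constant advantage. This contradicts Lemma 6.2. ∎

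### 6.3 Low-Order Overlaps

Disjoint blocks let an algorithm hedge by spreading its budget among them. In the order-$t$ model we can prevent this, by placing all blocks on one population.

**Theorem 6.5.** Let $1\le t\le K/512$ and $m\ge K^2$. No algorithm in the order-$t$ model has ratio greater than $1-e^{-Ct^2/K}$, even for maximum coverage.

*Proof.* Put $D=\max\{t,4\}$ and $x=8D^2/K$. Then $y\le1+D/4\le D/2$, so Lemma 6.1 applies.

Take $K$ blocks of $K$ groups each, and let one uniformly random block, denoted $*$, be special. Leave any other groups empty. We describe users by rational masses, which can be scaled to integers.

There is a shared population of mass $1$, with types $\xi$ distributed according to $|\nu|$. For each shared user:

- each block other than $*$ is active independently with probability $1/2$;
- block $*$ is active exactly when $\nu(\xi)<0$;
- the user belongs to each group of an active block independently with probability $\xi$.

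Each group of block $*$ also has private users of mass $\mu/2$.

Let $|T|\le t$. Let $t_b$ be the number of groups of $T$ in block $b$, and put $u_b(\xi)=(1+(1-\xi)^{t_b})/2$. Since $\nu^-=(|\nu|-\nu)/2$,
$$\sigma(T)=\int\Big(1-\prod_bu_b\Big)d|\nu|-\frac12\int P\,d\nu+\frac{\mu t_*}2,\qquad P(\xi)=\big(1-(1-\xi)^{t_*}\big)\prod_{b\ne*}u_b(\xi).$$
The polynomial $P$ has degree at most $t$, and $P'(0)=t_*$. By (7), the last two terms cancel. The algorithm's data are therefore independent of which block is special.

Hence the algorithm selects at most one special group in expectation. Put $\Gamma'=\mu K/8\ge\Gamma$. Its expected influence is at most $1+\mu/2=1+4\Gamma'/K$.

Now take $\lceil K/2\rceil$ special groups, and one group from each of $\lfloor K/2\rfloor$ other blocks. Each of the latter covers a shared user independently with probability at least $y^2/(2D^2)$. By (8),
$$\mathrm{OPT}\ge1-e^{-y^2/x}+2\Gamma'\ge1+\Gamma'.$$
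The ratio is thus at most
$$1-\frac{\Gamma'}{1+\Gamma'}\Big(1-\frac4K\Big)\le1-e^{-34x},$$
and $x\le128t^2/K$. ∎

Without social ties, the edge weights of the group-level graph of [1] are normalized pairwise overlaps. The case $t=2$ shows that no rule using only these weights and the group sizes can guarantee more than $O(1/K)$ of the true optimum.

## 7 CONCLUSION

In the stated parameter ranges, sporadic check-ins support the ratio $1-e^{-\Theta(\kappa)}$ in general, and $\Theta(\min\{1,\sqrt\kappa\})$ under limited repetition. Overlaps of order $t$ support $1-e^{-\Theta(t^2/K)}$. The square-root law shows that good groups can be selected well beyond the accuracy to which their influence can be estimated.

The results for check-ins assume known ties, moving probabilities and recording rate. The logarithmic gain is asymptotic, and our constant $\Lambda_0$ is very large; Theorem 5.3(a) does not depend on it. The exact order of the ratio remains open for intermediate repetition, and for limited repetition with budgets below $(\ln\Lambda)/s$.
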